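# A SHORT PROOF OF THE PERTURBATION BOUND FOR UNIFORMLY ERGODIC MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Mitrophanov's bound, with its original constants, for the total variation distance between the distributions of a uniformly ergodic Markov chain and an arbitrary perturbed chain on the same general state space. The proof treats the error made in the first step as an error in the initial distribution. A single triangle inequality then controls both kinds of error, and neither an ergodicity coefficient nor a coupling is needed. We also recover the bound for invariant distributions, when the perturbed chain has one, and compare the argument with earlier proofs.

*Keywords:* Markov chain; uniform ergodicity; perturbation bound; total variation

2020 Mathematics Subject Classification: Primary 60J05; Secondary 60J10

## 1. Introduction

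Perturbation bounds for Markov chains have a long history. For finite chains, the study of the stationary distribution goes back to Schweitzer [11]; see [1] for a survey. For general state spaces, Anisimov [3] and Kartashov [6] obtained bounds involving ergodicity coefficients. Mitrophanov [8, Theorem 3.1] showed that, if the unperturbed chain converges uniformly at the rate $C\rho^n$, then the effect of a perturbation can be bounded explicitly through $C$ and $\rho$. His theorem is used in the analysis of approximate Markov chain Monte Carlo methods [2], [10]. It has counterparts for quantum channels [12], for ordered Banach spaces [5], and for Wasserstein distances [9].

The proofs in [5], [8], and [12] follow one plan. The $n$-step error is expanded as a sum, each term is estimated by an ergodicity coefficient, and Dobrushin's two-point formula [4], or an analogue of it, relates that coefficient to $C\rho^n$. The work closest to ours is that of Mao and Song [7], who keep the expansion but avoid the coefficient by subtracting the stationary mean. Their finite-time bound concerns equal initial distributions, and its constant is larger than Mitrophanov's when $C>1$.

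Here we prove the full theorem from one inequality, (3.2) below, which describes how an error in the initial distribution propagates. After one step from a common state, the two chains have distributions that differ by at most the size of the perturbation. We may therefore apply the same inequality to this pair of distributions, and this accounts for the error in the kernel. The bound itself is Mitrophanov's, the centring device appears in [7], and a version of (3.2) is used for another purpose in [8]. Our contribution is to show that this one inequality suffices.

Section 2 fixes the notation, and Section 3 contains the proofs. Section 4 gives an example in which the bound is attained. The appendix compares our argument with the earlier ones.

## 2. Preliminaries

Write $\mathbb N=\{1,2,\dots\}$ and $\mathbb Z_+=\mathbb N\cup\{0\}$. Let $(\mathcal S,\mathfrak B)$ be a measurable space, and let $e_x$ be the unit mass at $x$. The total variation norm of a finite signed measure $q$ is

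$$\|q\|=|q|(\mathcal S)=\sup\sum_j|q(\mathcal G_j)|,$$

the supremum being over finite measurable partitions $\{\mathcal G_j\}$ of $\mathcal S$. If $A$ is a transition kernel, or a difference of two transition kernels, we put

$$(qA)(\mathcal G)=\int_{\mathcal S}q(\mathrm dx)A(x,\mathcal G),\qquad \|A\|=\sup_{x\in\mathcal S}\|e_xA\|.$$

Transition kernels have norm 1. For every partition, $\sum_j|(qA)(\mathcal G_j)|\le\int|q|(\mathrm dx)\sum_j|A(x,\mathcal G_j)|$, and so

$$\|qA\|\le\|q\|\,\|A\|. \tag{2.1}$$

The unperturbed chain has transition kernel $P$ and invariant probability measure $\pi$. Let $\Pi$ be the kernel $\Pi(x,\cdot)=\pi$, so that $q\Pi=q(\mathcal S)\pi$. Uniform ergodicity is the condition

$$\|P^n-\Pi\|=\sup_{x\in\mathcal S}\|e_xP^n-\pi\|\le C\rho^n,\qquad n\in\mathbb Z_+, \tag{2.2}$$

for some $0<C<\infty$ and $0<\rho<1$. The perturbed kernel $\tilde P$ is any transition kernel on $(\mathcal S,\mathfrak B)$. For arbitrary probability measures $p_0$ and $\tilde p_0$, define

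$$p_n=p_0P^n,\qquad \tilde p_n=\tilde p_0\tilde P^n,\qquad z_n=\tilde p_n-p_n,\qquad E=\tilde P-P,\qquad d_n=\|\tilde P^n-P^n\|.$$

We assume that $\mathfrak B\ne\{\emptyset,\mathcal S\}$, so that there are two distinct probability measures. This assumption is implicit in [8], and it matters only for the assertion $C\ge1$. In the excluded case, $z_n$ and $E$ vanish and (2.2) holds for every $C>0$.

## 3. Perturbation bounds

We begin with the main result, which is Theorem 3.1 of [8].

**Theorem 3.1.** *Assume (2.2), and let $\hat n=\lceil\log_\rho C^{-1}\rceil$. Then $C\ge1$ and, for $n\in\mathbb Z_+$,*

$$\|z_n\|\le\begin{cases}\|z_0\|+n\|E\|, & n\le\hat n,\\[1ex] C\rho^n\|z_0\|+\Big(\hat n+C\dfrac{\rho^{\hat n}-\rho^n}{1-\rho}\Big)\|E\|, & n\ge\hat n+1.\end{cases} \tag{3.1}$$

*Proof.* Put $a_n=\min\{1,C\rho^n\}$, and let $\mu$ and $\nu$ be probability measures. Since $\nu-\mu$ has total mass zero, $(\nu-\mu)P^n=(\nu-\mu)(P^n-\Pi)$. Applying (2.1) to each side shows that this measure has norm at most $a_n\|\nu-\mu\|$. Hence,

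$$\|\nu\tilde P^n-\mu P^n\|\le\|\nu(\tilde P^n-P^n)\|+\|(\nu-\mu)P^n\|\le d_n+a_n\|\nu-\mu\|. \tag{3.2}$$

Taking $\nu=e_x\tilde P$ and $\mu=e_xP$, and then the supremum over $x$, we get $d_{n+1}\le d_n+a_n\|E\|$, with $d_0=0$. Taking $\nu=\tilde p_0$ and $\mu=p_0$, we therefore get

$$\|z_n\|\le a_n\|z_0\|+(a_0+\dots+a_{n-1})\|E\|. \tag{3.3}$$

For $n=0$ and $\nu\neq\mu$, (3.2) says that $a_0\ge1$, so $C\ge1$ and $\hat n\ge0$. Finally, $a_k=1$ for $k<\hat n$ and $a_k=C\rho^k$ for $k\ge\hat n$, which turns (3.3) into (3.1). ∎

**Corollary 3.1.** *Assume (2.2), and let $K=\hat n+C\rho^{\hat n}/(1-\rho)$. Then*

$$\sup_{n\in\mathbb Z_+}\|z_n\|\le\|z_0\|+K\|E\|. \tag{3.4}$$

*Moreover, every invariant probability measure $\tilde\pi$ of $\tilde P$ satisfies*

$$\|\tilde\pi-\pi\|\le K\|E\|. \tag{3.5}$$

*Proof.* We have $K=\sum_{k\ge0}a_k$, so (3.3) gives (3.4). If $p_0=\pi$ and $\tilde p_0=\tilde\pi$, then $z_n=\tilde\pi-\pi$ for all $n$. Since $a_n\to0$, (3.3) gives (3.5). ∎

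The remaining bounds in Section 3 of [8] are stated through the ergodicity coefficient

$$\tau_m=\sup\{\|qP^m\|:\ \|q\|=1,\ q(\mathcal S)=0\}.$$

They follow from the same triangle inequality. We include them for completeness; the iteration used below is the one in the proof of Theorem 3.3 of [8].

**Theorem 3.2.** *Assume (2.2). Then $\tau_m<1$ for all $m>\hat n$. If $m\in\mathbb N$ is such that $\tau_m<1$, and $n=km+r$ with $k\in\mathbb Z_+$ and $0\le r<m$, then (with $0^0=1$)*

$$\|z_n\|\le\tau_m^k(\|z_0\|+d_r)+\frac{1-\tau_m^k}{1-\tau_m}\,d_m. \tag{3.6}$$

*For such $m$, every invariant probability measure $\tilde\pi$ of $\tilde P$ satisfies*

$$\|\tilde\pi-\pi\|\le\frac{d_m}{1-\tau_m}. \tag{3.7}$$

*Proof.* If $q(\mathcal S)=0$ then $qP^m=q(P^m-\Pi)$. Thus $\tau_m\le C\rho^m$, which is less than 1 for $m>\hat n$. By the definition of $\tau_m$, the first inequality in (3.2) gives

$$\|\nu\tilde P^m-\mu P^m\|\le d_m+\tau_m\|\nu-\mu\|.$$

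The choice $\nu=\tilde\pi$, $\mu=\pi$ proves (3.7). The choice $\nu=\tilde p_j$, $\mu=p_j$ gives $\|z_{j+m}\|\le d_m+\tau_m\|z_j\|$. Iterating this $k$ times from $j=r$, and using the case $\|z_r\|\le d_r+\|z_0\|$ of (3.2), we obtain (3.6). ∎

**Remark 3.1.** The bounds (3.6) and (3.7) imply Theorems 3.2 and 3.3 of [8]. Together with $d_j\le j\|E\|$, which follows from the recursion for $d_n$, they also imply Corollary 3.2 of [8].

## 4. The case of two states

The following example shows that (3.1) is attained when $C=1$, for every $\rho$. Let $\mathcal S=\{1,2\}$ and $0<\varepsilon\le(1-\rho)/2$, and take

$$P=\frac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix},\qquad E=\begin{pmatrix}\varepsilon&-\varepsilon\\ \varepsilon&-\varepsilon\end{pmatrix}.$$

Then $\tilde P=P+E$ is stochastic, $\|E\|=2\varepsilon$, and $\pi=(\tfrac12,\tfrac12)$. The row vector $u=(1,-1)$ satisfies $uP=\rho u$, and $e_x-\pi=\pm u/2$. Hence, (2.2) holds with equality for $C=1$, and $\hat n=0$.

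Suppose that $z_0$ is a nonnegative multiple of $u$. Since $z_{n+1}=z_nP+\tilde p_nE=\rho z_n+\varepsilon u$, we have

$$\|z_n\|=\rho^n\|z_0\|+\frac{1-\rho^n}{1-\rho}\|E\|,\qquad n\in\mathbb Z_+,$$

which is the right-hand side of (3.1).

## Appendix A. Mitrophanov's and Mao and Song's proofs

The proof of Theorem 3.1 in [8] starts from the expansion

$$z_n=z_0P^n+\sum_{i=0}^{n-1}\tilde p_iEP^{n-i-1}. \tag{A.1}$$

Each nonzero measure $\tilde p_iE$ is normalized, and the corresponding term is bounded by an ergodicity coefficient. The hypothesis (2.2) enters through the formula

$$\tau_n=\tfrac12\sup_{x,y\in\mathcal S}\|(e_x-e_y)P^n\|, \tag{A.2}$$

which is quoted from Dobrushin [4]. The usual proof of (A.2) splits a signed measure into its positive and negative parts and integrates against their product. Theorem 4 of [12] and Theorem 4.1 of [5] are proved in the same way, using analogues of (A.2). Our proof does not use (A.1), the normalization, or (A.2).

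Mao and Song [7, Theorem 2.1] apply the operator form of (A.1) to a bounded function $f$ and replace $f$ by $f-\pi(f)$ in each term. This is the dual form of our subtraction of $\Pi$; the underlying identity $E\Pi=0$ is standard (see [1, Section 2.4]). For a summable sequence $\gamma_k\ge\|P^k-\Pi\|$, they obtain

$$d_n\le(\gamma_0+\dots+\gamma_{n-1})\|E\|.$$

They then treat invariant measures by a separate coupling argument, using $\tilde\pi\otimes\pi$.

Their theorem does not contain Theorem 3.1. The choice $\gamma_k=a_k$ is not generally admissible, because $\|P^0-\Pi\|>1$ whenever some nonempty measurable set has $\pi$-measure less than $\tfrac12$. Their Corollary 2.1 uses $\gamma_k=\min\{2,C\rho^k\}$ instead. For $C=16$ and $\rho=\tfrac12$, for example, this gives the constant 10 in (3.5), whereas $K=6$. Table 1 summarizes the comparison.

TABLE 1: Ingredients and conclusions of the proofs.

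| | Mitrophanov [8] | Mao and Song [7] | Section 3 |
|---|---|---|---|
| Expansion of the $n$-step error | yes | yes | no |
| Ergodicity coefficient and (A.2) | yes | no | no |
| Test functions and coupling | no | yes | no |
| Finite-time bound for $z_0\neq0$ | yes | no | yes |
| Weight of the $k$th error term | $\min\{1,C\rho^k\}$ | $\min\{2,C\rho^k\}$ | $\min\{1,C\rho^k\}$ |

The last column refers to Theorem 3.1 and Corollary 3.1.

All of these arguments are short, and the simplification is one of economy rather than of a new mechanism. The proof in [7] could be modified to give (3.1), by leaving the first $\hat n$ terms uncentred and adding an estimate for the initial error. Unrolling our recursion for $d_n$ produces the same sum as (A.1) does. Also, [8] uses (3.2), with $\tau_m$ in place of $a_n$ and with $m$ fixed, to prove its Theorem 3.3, and it uses a recursion for $\tilde P^n-P^n$ to prove $d_n\le n\|E\|$. What we add is the application of (3.2) to the pair $e_x\tilde P$, $e_xP$. With it, the kernel error, the initial error, the bound for invariant measures, and the inequality $C\ge1$ all follow from the same line.
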